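# A Square-Root Law for Certified Sampling-based Reachability Analysis of Analytic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for sampling-based reachability analysis rest on a Lipschitz constant of the reachability map. For a $T$-step closed loop or a $T$-layer network, the only value known in advance is often the product $L^T$ of one-step bounds, which leads to sample sizes exponential in $T$. We determine the cost of using a constant measured on the samples instead. We assume that the steps are analytic with a known bound $L>1$, that entire trajectories are observed, and that inputs can be drawn from a neighborhood of the input set in $\mathbb R^p$, with $p$ fixed. We give a test that certifies the measured constant, and with it a padded convex hull of the samples. If all intermediate maps are $L_\star$-Lipschitz, for an unknown $L_\star$, then
$$L_\star^{\,p}\;2^{(1+o(1))\,p\sqrt{2T\log_2L}}$$
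uniform samples suffice at fixed accuracy and confidence, up to a logarithmic factor and in any state dimension. For $L_\star\le 2^{\sqrt T}$ and state dimension up to $T$, we prove a matching lower bound for all randomized adaptive algorithms, even with access to Jacobians. For systems with large $L_\star$, we give an adaptive algorithm whose number of simulations grows with $T$ at a rate that tends to the topological entropy as the tolerance tends to zero.

**Keywords:** reachability analysis, Lipschitz estimation, sample complexity, neural network verification.

## 1. Introduction

Forward reachability analysis asks where a system can be after $T$ steps, given a set of uncertain inputs. The algorithm $\epsilon$-RandUP of Lew et al. (2022) simulates random inputs, takes the convex hull of the outputs, and pads it by $\epsilon$. The result contains the reachable set with high probability once the inputs are sampled at a spacing of about $\epsilon$ divided by the Lipschitz constant of the $T$-step map.

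This constant is rarely known, which leaves two unsatisfactory options.

- One can multiply one-step bounds. This is sound, but it asks for about $(L^T/\epsilon)^p$ samples even when nearby trajectories never separate.
- One can measure the constant on the samples. This is cheap, but the map may be steep between the samples.

Lew et al. (2022, Appendix D) identify the obstacle to justifying the second option for general maps. One would need a bound on the Hessian, which is no better known than the Lipschitz constant. In their neural feedback experiment, they set the constant to one on the grounds that the loop is stable.

We show that this circularity can be broken when the steps are analytic. Such a system can create a feature that is narrow enough to escape the samples in two ways. It can stretch the input set, but the intermediate states reveal this. Or it can fold the input set repeatedly without stretching it. The $j$-th fold must then act at amplitude $2^{-j}$, and recovering from it takes about $j/\log_2L$ steps. Only about $\sqrt{2T\log_2L}$ folds fit in $T$ steps. The relevant quantity is therefore
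$$Q_T:=2^{\sqrt{2T\log_2L}}$$
in place of $L^T$. Our contributions, for analytic steps and observed trajectories, are the following.

1. We prove that first derivatives control second derivatives. If all intermediate maps have Jacobians bounded by $G\ge1$ near an input, then the Hessian there is at most $64\,T\,Q_T\,G^2$. This yields a test with which $\epsilon$-RandUP certifies its own padding (Theorem 1 and Corollary 1).
2. We prove that the resulting sample size is optimal, including the constant in the exponent, for $L_\star\le2^{\sqrt T}$ and state dimension up to $T$ (Theorem 2).
3. We remove the dependence on $L_\star$ by choosing inputs adaptively. For small tolerances, the number of simulations is the number of distinguishable trajectories times an explicit factor that does not depend on the state dimension (Theorem 3 and Corollary 2).

## 2. Related work

The finite-sample bound of Lew et al. (2022), which builds on Lew and Pavone (2020), takes the Lipschitz constant as given. The second-order bound of Lew et al. (2023) also needs a Lipschitz constant of the Jacobian. With only one-step information, both require exponentially many samples in $T$.

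Liu et al. (2026a,b) prove that exponential growth in the horizon is minimax optimal for expanding systems when only independent endpoints are observed. The hard instances of Liu et al. (2026b) differ in an unknown initial set, and adaptive schemes lie outside the scope of their bound. We consider a known input set and unknown analytic dynamics, and we use the intermediate states that a simulation produces anyway.

Estimating a Lipschitz constant from observed slopes goes back at least to Strongin (1973) and Wood and Zhang (1996). Variants are used for neural networks (Weng et al., 2018) and for reachability (Fan et al., 2017; Gruenbacher et al., 2022). Their justifications are asymptotic, or hold for most inputs, or rely on a statistical model of the slopes. Huang et al. (2023) give finite-sample rates given a bound on second derivatives. For ReLU networks, Lew et al. (2022, Appendix D) give a bound in terms of the volume of the smallest activation region. Semidefinite methods (Fazlyab et al., 2019) are sound but need the weights. We are not aware of an earlier certificate from trajectory samples and one-step bounds whose cost is subexponential in $T$.

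Our upper bounds draw on an idea of Yomdin (1987) and Gromov (1987): at small scales, each step multiplies a high derivative of an iterate by little more than the one-step Lipschitz constant. Burguet et al. (2015) and Binyamini and Novikov (2019) make this theory quantitative for analytic maps. Alternating folds and stretches is also the standard source of examples there. Entropy governs bit rates for state estimation (Liberzon and Mitra, 2018), whereas we count simulations of a black box. The last step of our lower bound follows the adaptive sensing argument of Arias-Castro et al. (2013).

## 3. Problem definition

We write $\mathrm H(A)$ for the convex hull, $\oplus$ for the Minkowski sum, $B(x,r)$ for the closed Euclidean ball, $\lambda$ for Lebesgue measure, and $d_H$ for the Hausdorff distance. Derivatives carry the operator norm of multilinear maps.

A system is a sequence of steps $g_0,\dots,g_{T-1}$ between Euclidean spaces of arbitrary finite dimensions, starting from $\mathbb R^p$. Define
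$$f_0(x)=x,\qquad f_{t+1}=g_t\circ f_t .$$
Given a nonempty compact input set $\mathcal X\subset\mathbb R^p$, the reachable sets are $\mathcal Y_t=f_t(\mathcal X)$, and $\mathcal Y=\mathcal Y_T$. A simulation at $x$ returns $f_0(x),\dots,f_T(x)$. The steps are unknown, apart from the following bound on a set $U\supseteq\mathcal X$.

**Assumption 1.** *There is a known $L>1$ such that, for all $t<T$ and $z\in f_t(U)$, the step $g_t$ equals its Taylor series at $z$ on the open unit ball around $z$, and*
$$\|D^qg_t(z)\|\le L\,q!\qquad\text{for all }q\ge1 .$$

The unit radius is a choice of units. Bounds of the form $Lq!R^{1-q}$, on balls of radius $R$, reduce to Assumption 1 after dividing inputs and states by $R$. This rescaling changes no Lipschitz constant.

In particular, a map that is analytic near a compact invariant set satisfies the assumption, in suitable units, with any $L>1$ that bounds its Jacobian there. This includes sampled-data loops of analytic plants with tanh, sigmoid or softplus controllers. For a layer $z\mapsto\tanh(Wz+b)$, the constants depend on $\|W\|$ but not on the width.

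## 4. Certifying the sampled Lipschitz constant

### 4.1 First derivatives control second derivatives

The chain rule only bounds $D^2f_T$ by a quantity exponential in $T$, even if every $Df_t$ is bounded. The next lemma is the key to our analysis.

**Lemma 1.** *Let Assumption 1 hold, and let $t\le T$ and $G\ge1$. Suppose that $B(x,1/G)\subseteq U$ and that $\|Df_s\|\le G$ on this ball for all $s\le t$. Then*
$$\|D^2f_t(x)\|\le 64\,T\,Q_T\,G^2 .$$

**Proof.** See Appendix A.1. We bound derivatives of every order by induction on the order, and then interpolate between order one and order about $\sqrt{2T\log_2L}$. ∎

### 4.2 Finite-sample statistical guarantees

Fix a margin $\kappa>0$, let $U=\mathcal X\oplus B(0,\kappa)$, and set
$$K=2L+4T/\kappa,\qquad C_T=576\,T\,K^2\,Q_T .$$

**Algorithm 1** (parameters: a sample size $M$ and a spacing $\Delta\in(0,\kappa]$).

1. Simulate $M$ independent inputs $x_i$ drawn uniformly from $U$.
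2. Let $\hat L$ be the maximum of $1$ and of the slopes $\|f_t(x_i)-f_t(x_j)\|/\|x_i-x_j\|$, over all $t\le T$ and all pairs with $8\Delta\le\|x_i-x_j\|\le12\Delta$.
3. **Accept** if $C_T\hat L\Delta\le1$.
4. On acceptance, set $\hat\epsilon=2\hat L\Delta$ and $\hat{\mathcal Y}_t=\mathrm H(\{f_t(x_i):\operatorname{dist}(x_i,\mathcal X)\le\Delta\})$. Return the sets $\hat{\mathcal Y}_t\oplus B(0,\hat\epsilon)$.

**Theorem 1 (Self-certification).** *Define $\nu=\lambda(B(0,\Delta/4))/\lambda(U)$ and $\delta_M=2^p\nu^{-1}(1-\nu)^M$. With probability at least $1-\delta_M$, the following holds simultaneously for all systems that satisfy Assumption 1 on $U$. If Algorithm 1 accepts, then for all $t\le T$,*
$$\sup_{\mathcal X\oplus B(0,\kappa/2)}\|Df_t\|\le2\hat L,\qquad d_H\big(\hat{\mathcal Y}_t,\mathrm H(\mathcal Y_t)\big)\le\hat\epsilon,\qquad \mathcal Y_t\subseteq\hat{\mathcal Y}_t\oplus B(0,\hat\epsilon).$$
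*The same is true if $\hat L$ is defined instead as $\max_{t,i}\|Df_t(x_i)\|$.*

**Proof.** See Appendix A.2. We argue by induction on time. A certified Jacobian bound up to time $t-1$ gives a Hessian bound at time $t$, by Lemma 1. This Hessian bound certifies the slopes measured at time $t$, so no error accumulates. ∎

Since the guarantee is simultaneous over systems, it remains valid for a controller that is optimized after the samples are drawn, as in model predictive control.

To remove the choice of $\Delta$, run Algorithm 1 for $j=1,2,\dots$ with $\Delta=2^{-j}\kappa$ and the smallest $M$ such that $\delta_M\le2^{-j}\delta$. Stop at the first round that accepts with $2\hat\epsilon\le\epsilon$.

**Corollary 1.** *Let Assumption 1 hold on $U$, and let $\epsilon>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, this procedure returns sets that contain $\mathcal Y_t$ and are contained in $\mathrm H(\mathcal Y_t)\oplus B(0,\epsilon)$, for all $t\le T$. If $f_0,\dots,f_T$ are $L_\star$-Lipschitz on $U$, it uses*
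$$O\big(S^p\log(S/\delta)\big)\ \text{ samples},\qquad S=L_\star\max(C_T,4/\epsilon).$$
*The implied constant depends only on $p$, $\kappa$ and $\mathcal X$.*

**Proof.** The first claim follows from Theorem 1 and a union bound over the rounds. Since $\hat L\le L_\star$, the procedure stops as soon as $\Delta\le1/S$. Round $j$ uses at most $1+\nu^{-1}\log(2^{p+j}/(\nu\delta))$ samples, where $\nu$ is proportional to $2^{-jp}$. Summing over the rounds gives the bound. ∎

The procedure does not use $L_\star$. For fixed $L$ and $\kappa$, we have $C_T=O(T^3Q_T)=Q_T^{1+o(1)}$.

### 4.3 A matching lower bound

We now allow any randomized algorithm that chooses its queries $x\in\mathbb R^p$ adaptively. Each query returns $f_t(x)$ and $Df_t(x)$ exactly, for all $t\le T$. Let $\mathcal X=[0,2\pi]^p$. Call a system *admissible* if it satisfies Assumption 1 on $U=\mathbb R^p$ and all its states have dimension at most $T$.

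**Theorem 2 (Optimality of the exponent).** *Fix $p\ge1$, $L>1$ and $\gamma\in(0,1)$. The following holds for all sufficiently large $T$ and all $L_\star\in[1,2^{\sqrt T}]$. Suppose that an algorithm has both of these properties.*

*(i) On every admissible system, the probability that it returns a set that does not contain $\mathcal Y$ is at most $1/3$.*

*(ii) On every admissible system whose maps $f_0,\dots,f_T$ are $L_\star$-Lipschitz, with probability at least $2/3$ it returns a subset of $\mathrm H(\mathcal Y)\oplus B(0,1/2)$ after at most $M$ queries.*

*Then $M\ge L_\star^{\,p}\,Q_T^{(1-\gamma)p}$.*

**Proof.** See Appendix A.3. We generate high frequencies by repeated squaring, at amplitudes that keep all Lipschitz constants below $L_\star$. We then hide a spike in a small random trigonometric polynomial. ∎

The procedure of Corollary 1, with $\epsilon=1/2$ and $\delta=1/3$, has both properties. In this setting, the optimal number of simulations is therefore
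$$L_\star^{\,p}\;2^{(1+o(1))\,p\sqrt{2T\log_2L}} .$$
Neither adaptivity nor Jacobians improve on uniform sampling at this order.

### 4.4 Insights: what makes a measured constant trustworthy

- **Smoothness matters.** Suppose that only the first $r$ derivatives of the steps are bounded. Let $g_0(x)=\varrho^r\psi((x-c)/\varrho)$, where $\psi$ is a fixed smooth bump supported in the unit ball whose first $r$ derivatives are at most one. Let the remaining steps multiply by $L$. For $\varrho$ of order $L^{-T/r}$, the output reaches $1$, yet the system agrees with the zero system outside $B(c,\varrho)$. Excluding all positions $c$ takes of order $L^{pT/r}$ queries. With a piecewise affine bump and $r=1$, the same argument applies to ReLU steps. Conversely, for $r\ge2$, Theorem 1 holds with $Q_T$ replaced by $2^{r/2}L^{T/(r-1)}$ (Appendix A.1).
- **Intermediate states matter.** Consider a system that multiplies by $L$ for $T-1$ steps and then applies a Gaussian bump. Its endpoints look flat unless a sample falls within about $L^{-T}$ of one point. Its intermediate states show the expansion at once.
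- **Moderate precision suffices.** The proof of Theorem 1 only needs $\hat L$ to be an upper bound on the slopes in step 2. If states are observed with error at most $\Delta$, it suffices to add $1/4$ to $\hat L$ and $\Delta$ to the padding.

## 5. Adaptive sampling for sensitive systems

Corollary 1 is of little use when $L_\star$ is itself exponential in $T$. This happens for simple systems. For $g_t(z)=\tanh(2z)$ on $[-1,1]$, we have $L_\star=2^T$, although only $O(T/\epsilon)$ trajectories can be distinguished at tolerance $\epsilon$. We now replace $L_\star$ by this count.

Let $d_T(x,x')=\max_{t\le T}\|f_t(x)-f_t(x')\|$. Let $N_T(\epsilon)$ be the smallest number of closed $d_T$-balls of radius $\epsilon$, centered in $\mathcal X$, that cover $\mathcal X$. Any family of simulations that tracks every trajectory within $\epsilon$ has at least $N_T(\epsilon)$ members.

For $0<\epsilon<2^{-p-2}$, define
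$$r=\log_2\frac1{4\epsilon}>p,\qquad d=\Big\lceil\big(18\,(4L)^T\big)^{1/(r-p)}\Big\rceil .$$

**Algorithm 2.** Set $\hat f_0(x)=x$. For $t=1,\dots,T+1$, do the following.

1. Let $\hat d(x,x')=\max_{s<t}\|\hat f_s(x)-\hat f_s(x')\|$. Choose a maximal set of centers in $\mathcal X$ whose pairwise $\hat d$-distances exceed $2\epsilon/3$. Partition $\mathcal X$ into cells by assigning each input to a center within $\hat d$-distance $2\epsilon/3$.
2. If $t\le T$, treat each cell as follows. Take a basis of the polynomials of degree less than $d$, restricted to the cell. Choose interpolation nodes in the cell whose Vandermonde determinant is at least half of the supremum, in absolute value. Simulate the nodes, and let $\hat f_t$ be the interpolant of $f_t$ on the cell.
3. If $t=T+1$, simulate the centers and return their trajectories.

The choice of nodes is the classical approximate Fekete construction.

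**Theorem 3 (Adaptive certification).** *Let Assumption 1 hold on $U=\mathcal X$, and let $0<\epsilon<2^{-p-2}$. Then every trajectory from $\mathcal X$ stays within $\epsilon$ of one returned trajectory at all times $t\le T$. In particular, the $\epsilon$-padded convex hull of the returned states at time $t$ contains $\mathcal Y_t$. The number $M$ of simulations satisfies*
$$N_T(\epsilon)\le M\le(T+1)\,d^{\,p}\,N_T(\epsilon/6).$$

**Proof.** See Appendix A.4. We show that $f_t$ is close to a polynomial of degree less than $d$ on any set of inputs whose earlier states stay within $\epsilon$ of one trajectory. ∎

The guarantee is deterministic. For $\epsilon\le2^{-\sqrt T}$, the factor $(T+1)d^p$ is $2^{O(\sqrt T)}$.

For an infinite sequence of steps, define
$$h=\lim_{\epsilon\to0}\limsup_{T\to\infty}\frac1T\log N_T(\epsilon).$$
For an autonomous system, this is the topological entropy of the set $\mathcal X$ in the sense of Bowen (1971).

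**Corollary 2.** *If Assumption 1 holds on $\mathcal X$ for all $t\ge0$ with the same $L$, then Algorithm 2 satisfies*
$$\lim_{\epsilon\to0}\limsup_{T\to\infty}\frac1T\log M=h .$$

**Proof.** We have $T^{-1}\log d\to\log(4L)/(r-p)$ as $T\to\infty$, and $r\to\infty$ as $\epsilon\to0$. Apply both bounds of Theorem 3. ∎

This rate is optimal for tracking all trajectories. We do not claim that it is optimal for enclosing the reachable sets alone.

## 6. Conclusion

For analytic systems with observed trajectories, a Lipschitz constant measured on samples can be certified at a cost exponential in the square root of the horizon. We determined the exact constant in that exponent. With adaptive inputs, the number of simulations grows at a rate set by the entropy of the system, up to a term that vanishes with the tolerance.

The results have limits. The bounds remain exponential in the input dimension, and the constants are not optimized. Theorem 2 lets the state dimension grow with $T$ and says nothing about a fixed state dimension. Theorem 3 counts simulations only, and we have not analyzed the cost of computing its cells and nodes. Practical versions of both algorithms, and an extension to time-varying disturbances, are natural next steps.

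## Appendix A. Proofs

### A.1 Proof of Lemma 1

We use the inequality of Kolmogorov (1939). If $\phi:\mathbb R\to\mathbb R$ is smooth with bounded derivatives of all orders $0,\dots,k$, then
$$\|\phi^{(j)}\|_\infty\le2\,\|\phi\|_\infty^{1-j/k}\,\|\phi^{(k)}\|_\infty^{j/k}\qquad(0\le j\le k,\ k\ge1).$$
The sharp constants are at most $\pi/2$. The inequality extends to vector-valued $\phi$ by pairing with unit vectors.

Fix a unit vector $e$. For $s\le t$, define the periodic curves
$$y_s(\theta)=f_s\big(x+G^{-1}\sin(\theta)\,e\big),\qquad m_r(s)=\sup_{\theta\in\mathbb R}\|y_s^{(r)}(\theta)\| .$$
Then $m_1(s)\le1$, and $m_r(0)\le1$ for all $r\ge1$. Kolmogorov's inequality applied to $y_s'$ gives
$$m_j(s)\le2\,m_k(s)^{(j-1)/(k-1)}\qquad(1\le j\le k,\ k\ge2).\tag{1}$$

**Step 1: a recursion in time.** By Faà di Bruno's formula,
$$y_{s+1}^{(r)}=\sum_{q=1}^r\frac1{q!}\sum_{\sigma}D^qg_s(y_s)\big[y_s^{(j_1)},\dots,y_s^{(j_q)}\big].$$
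Here $\sigma$ ranges over the surjections from $\{1,\dots,r\}$ onto $\{1,\dots,q\}$, and $j_i=|\sigma^{-1}(i)|$.

Let $k=r-q+1$. Then $j_i\le k$ and $\sum_i(j_i-1)=k-1$. Hence
$$\prod_{i=1}^q m_{j_i}(s)\le2^q\,m_k(s).$$
This follows from (1) if $k\ge2$, and from $m_1(s)\le1$ if $k=1$. Let $S_{r,q}$ be the number of surjections. Assumption 1 gives
$$m_r(s+1)\le L\,m_r(s)+L\sum_{q=2}^r2^q\,S_{r,q}\,m_{r-q+1}(s).\tag{2}$$
To bound $S_{r,q}$, choose the preimages of $1,\dots,q-1$ in turn. They are subsets of sets with at most $r,r-1,\dots,r-q+2$ elements, so
$$S_{r,q}\le\prod_{i=r-q+2}^r2^i .\tag{3}$$

**Step 2: induction on the order.** Let $B_1=1$ and $B_r=\prod_{i=2}^r(8T\,2^i)$. We claim that $m_r(s)\le B_rL^s$ for all $s\le t$.

This holds for $r=1$. Let $r\ge2$ and assume the claim for all lower orders. By (3),
$$S_{r,q}\,B_{r-q+1}\le B_r\,(8T)^{-(q-1)} .$$
Divide (2) by $L^{s+1}$ and sum over at most $T$ steps. We obtain
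$$L^{-s}m_r(s)\le1+T\,B_r\sum_{q\ge2}2^q(8T)^{-(q-1)}=1+\frac{2T}{4T-1}B_r\le1+\frac23B_r\le B_r ,$$
since $B_r\ge32$. This proves the claim.

**Step 3: interpolation.** For $k\ge1$, we have $B_{k+1}=(8T)^k2^{k(k+3)/2}$. By (1),
$$m_2(t)\le2\,m_{k+1}(t)^{1/k}\le16\,T\,2^{(k+3)/2}L^{T/k}.\tag{4}$$
Let $u=\sqrt{2T\log_2L}$ and $k=\lceil u\rceil$. Then $2^{(k+3)/2}\le4\cdot2^{u/2}$ and $L^{T/k}\le2^{u/2}$, so $m_2(t)\le64\,TQ_T$.

Finally, $y_t''(0)=G^{-2}D^2f_t(x)[e,e]$. The norm of a symmetric bilinear map on a Euclidean space is attained on the diagonal, and the lemma follows. ∎

Inequality (4) uses derivatives of the steps only up to order $k+1$. Taking $k=r-1$ gives the variant stated in Section 4.4.

### A.2 Proof of Theorem 1

Let $\mathcal E$ be the event that every point of $U$ is within $\Delta$ of a sample. It does not depend on the system.

**Step 1: $\mathbb P(\mathcal E)\ge1-\delta_M$.** Each $x\in U$ lies in a ball of radius $\kappa$ contained in $U$. Thus, for $\varrho\le\kappa$, the set $B(x,\varrho)\cap U$ contains a ball of radius $\varrho/2$. So $B(x,\Delta/2)$ has probability at least $\nu$, and $B(x,\Delta/4)$ has probability at least $2^{-p}\nu$.

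Take a maximal subset of $U$ whose pairwise distances exceed $\Delta/2$. The balls of radius $\Delta/4$ around its points are disjoint, so it has at most $2^p/\nu$ points. The balls of radius $\Delta/2$ around its points cover $U$, and $\mathcal E$ holds if each of them contains a sample. A union bound gives the claim.

From now on, assume that $\mathcal E$ holds and that the algorithm accepts.

**Step 2: the Jacobian bound.** Define
$$G=K\hat L,\qquad H=64\,TQ_TG^2,\qquad U_t=\mathcal X\oplus B\Big(0,\kappa-\frac{t\kappa}{2T}\Big).$$
The definition of $K$ and the acceptance test imply
$$G\ge2L\hat L,\qquad \frac2G\le\frac\kappa{2T},\qquad 6\Delta\le\frac1G,\qquad H\Delta\le\frac{\hat L}9 .\tag{5}$$

We prove by induction that $\|Df_t\|\le2\hat L$ on $U_t$. This is clear for $t=0$. Assume it for all earlier times. On $U_{t-1}$, we then have $\|Df_s\|\le G$ for $s<t$, and also $\|Df_t\|\le L\|Df_{t-1}\|\le G$.

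Let $x\in U_t$. By (5), $B(x,2/G)\subseteq U_{t-1}$. Lemma 1 therefore applies at every point of $B(x,1/G)$, and $\|D^2f_t\|\le H$ on this ball.

Let $A=Df_t(x)$, and choose a unit vector $e$ with $\|Ae\|=\|A\|$. There are samples $x_i$ and $x_j$ within $\Delta$ of $x+5\Delta e$ and $x-5\Delta e$, respectively. They lie in $B(x,6\Delta)\subseteq B(x,1/G)$ and satisfy
$$8\Delta\le\|x_i-x_j\|\le12\Delta,\qquad\|A(x_i-x_j)\|\ge8\Delta\|A\| .$$
The two Taylor remainders at $x$ are each at most $H(6\Delta)^2/2$. Hence
$$8\Delta\|A\|\le\|f_t(x_i)-f_t(x_j)\|+36H\Delta^2\le12\Delta\hat L+4\Delta\hat L .$$
This gives $\|A\|\le2\hat L$ and completes the induction.

If $\hat L$ is the largest sampled Jacobian norm, use instead a sample within $\Delta$ of $x$. It gives $\|A\|\le\hat L+H\Delta\le2\hat L$.

**Step 3: the enclosure.** By (5), $\Delta\le\kappa/2$. Each $x\in\mathcal X$ is within $\Delta$ of a sample retained in step 4 of the algorithm, and each retained sample is within $\Delta$ of a point of $\mathcal X$. The segments joining these pairs lie in $U_T=\mathcal X\oplus B(0,\kappa/2)$.

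By Step 2, the retained states at time $t$ are within Hausdorff distance $2\hat L\Delta=\hat\epsilon$ of $\mathcal Y_t$. Taking convex hulls does not increase the Hausdorff distance. Both remaining claims follow. ∎

### A.3 Proof of Theorem 2

All asymptotics are for $T\to\infty$, uniformly in $L_\star\in[1,2^{\sqrt T}]$. We identify $\mathbb C$ with $\mathbb R^2$.

Let $u=\lfloor\frac12\log_2T\rfloor$ and $b=2^u$. Let $J=u\ell$ be the largest multiple of $u$ such that
$$J\le\log_2L_\star+(1-\gamma/2)\sqrt{2T\log_2L}.$$
Set $N=2^J=b^\ell$ and $F=pb\ell$. Then $J=\Theta(\sqrt T)$, $\ell=O(\sqrt T/\log T)$, and $2F\le T$ for large $T$.

To *rescale* by $\Gamma\ge1$ means to multiply the state by $\Gamma$ using equal linear steps of norm at most $L$. This takes at most $1+\log_2\Gamma/\log_2L$ steps. The states passed along the way are multiples of the final state, with factors at most one.

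**Step 1: generating high frequencies.** Use $F$ complex coordinates, indexed by $1\le k\le p$, $0\le m<\ell$ and $0\le v<b$. For $0\le j\le J$, define the *stage-$j$ state* by
$$w^{(j)}_{k,m,v}(x)=\alpha_j\exp\big(\mathrm i\,v\,2^{\min(j,um)}x_k\big),\qquad\alpha_j=\frac{\min(1,L_\star2^{-j})}{bF}.$$
Its Lipschitz constant is at most $\sqrt F\,\alpha_j\,b\,2^j\le L_\star$.

The first step is $g_0(x)=e^{-b}w^{(0)}(x)$. It satisfies $\|D^qg_0\|\le e^{-b}b^q\le q!$. Rescaling by $e^b$ reaches stage $0$ in $O(\sqrt T)$ steps.

To pass from stage $j$ to stage $j+1$, square the coordinates with $j<um$ and multiply the others by $\alpha_j$. At the reachable states, the first derivative of this step has norm at most $2\alpha_j\le1$. Its second derivative has norm at most $2$, and the higher ones vanish. Then rescale by $\alpha_{j+1}/\alpha_j^2\in[1,1/\alpha_j]$.

Since $\log_2(1/\alpha_j)=\log_2(bF)+(j-\log_2L_\star)_+$, stage $J$ is reached after at most
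$$\frac{(J-\log_2L_\star)^2}{2\log_2L}+O(J\log T)\le(1-\gamma/2)^2\,T+o(T)\tag{6}$$
steps. Its coordinates are $w^{(J)}_{k,m,v}=\alpha_J\exp(\mathrm i\,v\,b^mx_k)$.

**Step 2: the hidden function.** Let $\mathcal W=\{0,\dots,N-1\}^p$ and $\mathcal C=(2\pi/N)\mathcal W\subset\mathcal X$. For $\xi\in\mathbb R^{\mathcal C}$, define
$$\varphi(x)=\operatorname{Re}\,N^{-p}\sum_{\omega\in\mathcal W}e^{\mathrm i\omega\cdot x},\qquad h_\xi(x)=\sum_{c\in\mathcal C}\xi_c\,\varphi(x-c).$$
We have $\varphi(0)=1$ and $|\varphi|\le1$. In one variable,
$$\Big|N^{-1}\sum_{\omega=0}^{N-1}e^{\mathrm i\omega\theta}\Big|\le\min\Big(1,\frac\pi{N|\theta|}\Big)\qquad(|\theta|\le\pi).$$
Summing over a grid of spacing $2\pi/N$ on the circle gives at most $3+\ln N\le J+3$. Therefore $\sum_c|\varphi(x-c)|\le(J+3)^p$ for all $x$.

Set $Z=(J+3)^{p+1}$ and $A=2b^2Z$. Both are bounded by polynomials in $T$. Call $\zeta\in\mathbb R^{\mathcal C}$ *good* if $\|\zeta\|_\infty\le J$. In that case $\sup|h_\zeta|\le Z$. We consider $\xi=\zeta$ and $\xi=\zeta+Ae_c$, where $\zeta$ is good and $e_c$ is a coordinate vector. In both cases,
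$$\|\xi\|_\infty\le2A,\qquad\sup|h_\xi|\le2A .$$

**Step 3: completing the system.** Write $h_\xi=\operatorname{Re}\sum_{\omega\in\mathcal W}a_\omega e^{\mathrm i\omega\cdot x}$. Then $\sum_\omega|a_\omega|\le\sum_c|\xi_c|\le2AN^p$. Let $\omega_{k,m}$ be the $m$-th digit of $\omega_k$ in base $b$. After stage $J$, apply the step
$$w\mapsto\beta\operatorname{Re}\sum_{\omega\in\mathcal W}a_\omega\prod_{k,m}w_{k,m,\omega_{k,m}},\qquad\beta=\frac{2^{-p\ell}}{2AN^p}.$$
A product of $p\ell$ coordinates of modulus at most one has a $q$-th derivative of norm at most $q!\binom{p\ell}q\le q!\,2^{p\ell}$. So this step satisfies Assumption 1. Its output is $\beta\alpha_J^{p\ell}h_\xi(x)$.

Rescale this output to $h_\xi/(2A\sqrt p\,N)$, which has modulus at most one. Apply $y\mapsto(y/2)^\ell$, whose $q$-th derivative is at most $q!$ for $|y|\le1$. Then rescale by $(8\sqrt p\,N)^\ell$.

The logarithms of these two rescaling factors are $O(\ell\sqrt T)=o(T)$. Together with (6), the construction takes at most $T$ steps for large $T$. Pad it with identity steps. The resulting system is admissible, and
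$$f_T=(2h_\xi/A)^\ell .$$

Suppose that $\xi=\zeta$. Then $|f_T|\le b^{-2\ell}=N^{-2}$. By Bernstein's inequality, a trigonometric polynomial of degree at most $n$ in each variable has Lipschitz constant at most $\sqrt p\,n$ times its supremum norm. Hence $h_\zeta/(2A\sqrt p\,N)$ is $1$-Lipschitz, and $f_T$ has Lipschitz constant at most $\sqrt p\,\ell/N\le1$. Every $f_t$ with $t\ge1$ is a multiple, with factor at most one, of one of these two functions or of a stage state. So all $f_t$ are $L_\star$-Lipschitz.

Suppose instead that $\xi=\zeta+Ae_c$. Then $h_\xi(c)\ge A-Z\ge A/2$, so $f_T(c)\ge1$.

**Step 4: the two cases are hard to distinguish.** Draw $\zeta$ from the standard Gaussian distribution on $\mathbb R^{\mathcal C}$. It is good with probability at least $1-2N^pe^{-J^2/2}=1-o(1)$. The construction above defines answers to queries for every $\xi$, good or not.

Stop the algorithm after $M$ queries. Let $\mathbb P_0$ and $\mathbb P_c$ be the laws of its transcript for $\xi=\zeta$ and $\xi=\zeta+Ae_c$. Let $E$ be the event that it has returned a subset of $(-1,1)$. Property (ii) gives $\mathbb P_0(E)\ge2/3-o(1)$. Property (i) gives $\mathbb P_c(E)\le1/3+o(1)$. For large $T$, the two laws are thus at total variation distance at least $1/4$. By Pinsker's inequality,
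$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_c)\ge1/8\qquad\text{for all }c\in\mathcal C.\tag{7}$$

The answer to a query $x$ is a known function of $x$, $h_\xi(x)$ and $\nabla h_\xi(x)$. We may reveal these last $p+1$ numbers to the algorithm, which can only increase the divergence. They are linear measurements of $\xi$.

Orthonormalize the measurement vectors as they arrive, discarding those in the span of earlier ones. This gives at most $(p+1)M$ orthonormal vectors $v_1,v_2,\dots$. Each is determined by the earlier answers and the internal randomness of the algorithm.

Given the past, $v_j\cdot\xi$ is Gaussian with variance one. Its mean is $0$ under $\mathbb P_0$ and $A\,(v_j\cdot e_c)$ under $\mathbb P_c$. The chain rule for relative entropy gives
$$\sum_{c\in\mathcal C}\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_c)\le\frac{A^2}2\,\mathbb E_0\sum_j\sum_{c\in\mathcal C}(v_j\cdot e_c)^2\le\frac{A^2}2(p+1)M .$$
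With (7), this yields $M\ge N^p/\big(4(p+1)A^2\big)$.

Finally, $N\ge L_\star Q_T^{1-\gamma/2}/b$, and $b$ and $A$ are polynomially bounded in $T$. Therefore $M\ge L_\star^pQ_T^{(1-\gamma)p}$ for large $T$. ∎

### A.4 Proof of Theorem 3

For a set $V\subseteq\mathcal X$, a bounded vector-valued function $y$ on $V$, and a real number $a>0$, let $E_a(y)$ be the uniform distance on $V$ from $y$ to the polynomial maps of degree less than $a$. Constants are always allowed. The distance is attained, because these maps form a finite-dimensional space.

**Lemma 2.** *Let Assumption 1 hold on $\mathcal X$, let $1\le t\le T$ and $0<\epsilon<1/4$, and set $r=\log_2(1/(4\epsilon))$. Suppose that $x_0\in V$ and that $\|f_s(x)-f_s(x_0)\|\le\epsilon$ for all $x\in V$ and $s<t$. Then*
$$E_a(f_t)\le\epsilon\,(4L)^t\,a^{-r}\qquad\text{for all }a>0 .$$

**Proof of Lemma 2.** Let $y_s=f_s-f_s(x_0)$, so that $E_a(y_s)=E_a(f_s)$. We prove the bound for $s=0,\dots,t$ by induction.

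The map $y_0$ is affine. Hence $E_a(y_0)=0$ for $a>1$, and $E_a(y_0)\le\epsilon\le\epsilon a^{-r}$ for $a\le1$.

Assume the bound for some $s<t$. By Assumption 1, on $V$,
$$y_{s+1}=\sum_{q\ge1}A_q[y_s,\dots,y_s],\qquad A_q=\frac{D^qg_s(f_s(x_0))}{q!},\qquad\|A_q\|\le L .$$
Let $P_q$ be a best approximation of $y_s$ of degree less than $a/q$. Comparing it with the zero polynomial shows that $\|P_q\|\le2\epsilon$ on $V$.

The sum $\sum_qA_q[P_q,\dots,P_q]$ is a polynomial of degree less than $a$. Indeed, each term has degree less than $a$, and the terms with $q\ge a$ form a convergent series of constants. By multilinearity and the induction hypothesis,
$$E_a(y_{s+1})\le\sum_{q\ge1}qL(2\epsilon)^{q-1}E_{a/q}(y_s)\le\epsilon(4L)^sa^{-r}\cdot L\sum_{q\ge1}q\,(2\epsilon)^{q-1}q^r .$$
Since $q\le2^{q-1}$ and $2^{r+1}\epsilon=1/2$, the last sum is at most $\sum_{q\ge1}q\,2^{-(q-1)}=4$. This completes the induction. ∎

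**Proof of Theorem 3.** We show by induction that $\|\hat f_s-f_s\|\le\epsilon/6$ on $\mathcal X$. This is clear for $s=0$. Assume it for all $s<t$, and consider round $t$. The distances $\hat d$ and $d_{t-1}$ then differ by at most $\epsilon/3$.

Distinct centers are at $d_{t-1}$-distance greater than $\epsilon/3$. A $d_T$-ball of radius $\epsilon/6$ therefore contains at most one of them, so there are at most $N_T(\epsilon/6)$ cells. Moreover, every input is within $d_{t-1}$-distance $\epsilon$ of the center of its cell.

Let $t\le T$ and fix a cell. The space of restricted polynomials has dimension $D\le d^p$. By Cramer's rule and the choice of nodes, each Lagrange basis function is bounded by $2$ on the cell. Interpolation reproduces polynomials of degree less than $d$, so Lemma 2 gives
$$\|\hat f_t-f_t\|\le(1+2D)\,E_d(f_t)\le3\,\epsilon\,(4L)^Td^{\,p-r}\le\epsilon/6 .$$
This completes the induction.

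In round $T+1$, every input is within $d_T$-distance $\epsilon$ of its center. This proves the tracking claim and the bound $M\ge N_T(\epsilon)$. Each of the $T+1$ rounds uses at most $d^pN_T(\epsilon/6)$ simulations, which proves the upper bound. ∎
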